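# MINIMAX LOWER BOUNDS FOR SINGLE-RUN OPTIMIZATION OF THE $GI/GI/1$ QUEUE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest worst-case error attainable from $N$ customers when a location parameter of the service times in a $GI/GI/1$ queue is chosen to minimize a linear combination of waiting and idle time. The worst case is over all input distributions with given bounds and a given stability margin, under a nondegeneracy condition on these constants. The minimax excess cost has order $1/(\sqrt N\log N)$, and its exact constant is found when the bound on the interarrival times is large enough. The minimax error in the parameter is asymptotic to an explicit multiple of $1/\log N$. For the "perturbation analysis Robbins-Monro single run" (PARMSR) algorithm updated after every $L$ customers, with the best deterministic nonincreasing step sizes, the worst-case excess cost averaged over the run has order $\sqrt L/(\sqrt N\log N)$, for fixed $L$ and large $N$. These results remain true over the smooth queues for which PARMSR obeys a central limit theorem whose optimal variance does not depend on $L$.

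**Key words.** perturbation analysis, stochastic approximation, minimax risk, queueing theory, random walks

**AMS subject classifications.** 62L20, 62C20, 60K25, 60G50

## 1 Introduction

The PARMSR algorithm optimizes a queue along one sample path, by feeding infinitesimal perturbation analysis (IPA) derivatives into a Robbins-Monro recursion; see [4, 6, 10, 18]. Tang, L'Ecuyer and Chen [19] found its limit law for the $GI/GI/1$ queue. Under smoothness conditions, and with optimal step sizes, the iterate $\widehat\theta_N$ obtained from $N$ customers satisfies

$$\sqrt N\,(\widehat\theta_N-\theta^0)\xrightarrow{d}\mathcal N(0,V), \tag{1.1}$$

where $\theta^0$ is the optimizer. The excess cost is therefore of order $1/N$. The variance $V$ is the same whether one updates after every $L$ customers, for any $L$, or after every busy period (BP).

In (1.1) the queue is fixed before $N$ grows. A user has a fixed budget and does not know the queue, and so needs a guarantee that is uniform over the input distributions. This paper finds the best such guarantee for a location parameter, a linear cost and bounded inputs. The precise conditions are (C1)–(C3) below.

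The minimax excess cost has order $1/(\sqrt N\log N)$. It is thus much larger than (1.1) suggests, but smaller than the rate $N^{-1/2}$ of general convex problems. Independence of $L$ also fails in the worst case: with the best deterministic nonincreasing step sizes, the average excess cost of PARMSR is proportional to $\sqrt L$.

The logarithm comes from the busy periods. Raising the parameter by $\delta$ always has a chance of merging busy periods of about $1/\delta$ customers, and for some queues it merges no shorter ones. Such busy periods are exponentially rare. Hence the derivative of the cost can stay within $N^{-1/2}$ of zero on an interval of length of order $1/\log N$, but on no longer interval.

The closest finite-budget guarantees that we know are the following. Che, Dong and Tong [2] obtain $O(N^{-1/2}\log^4N)$ for stochastic gradient methods with convex cost and parameter-dependent Markov data, under contraction conditions. Chen, Jiang, Zhang and Zhou [3] obtain average regret $O(N^{-1/2}\log N)$ for learning a constant order quantity in a lost-sales inventory. Their model includes our recursion and cost, and also allows censoring, lead times and random supply. For the newsvendor problem the minimax rate is $N^{-1/2}$ [1]. The Gaussian testing constant $\gamma$ below is familiar from that problem and from treatment choice [7].

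Shapiro and Wardi [16] observed that atoms in the input distributions can make steady-state costs nondifferentiable on a dense set, and Lim [11] studied stochastic approximation at a kink. Our hard examples use the flat stretch next to such a kink. Estimation of a fixed steady-state quantity from the inputs is treated in [5, 14], and U-statistics of growing order are used for a related purpose in [15].

Section 2 states the minimax theorems. Section 3 treats updates after every $L$ customers, and Section 4 treats updates after every BP. Section 5 concludes, and the longer proofs are in the appendix.

## 2 The Minimax Error in a $GI/GI/1$ Queue

Let the interarrival times $\{v_i\}$ and the variables $\{s_i\}$ be independent i.i.d. sequences. The service times are $x_i(\theta)=\theta+s_i$, with $\theta\in D=[a,b]$ and $0<a<b$. The queue starts empty. In the notation of [19], a customer with system time $t$ costs $J(t,\theta)=t-(1+c)\theta$, where $c>0$. The steady-state cost is

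$$\overline J(\theta)=w(\theta)+\mathrm E[s_1]-c\theta,$$

where $w(\theta)$ is the mean waiting time. Up to a constant, this is the mean wait plus $c$ times the mean idle time per customer.

Fix $A\ge0$, $B>0$ and $\varepsilon>0$. Let $\mathcal P$ be the class of all input distributions $P$ that satisfy

**(C1).** $0\le s_i\le A$ and $0\le v_i\le B$.

**(C2).** $\mathrm E[v_1-s_1]\ge b+\varepsilon$.

We assume throughout that

**(C3).** $(ca+B)/(1+c)>b+\varepsilon$.

Condition (C2) is a uniform load condition. Condition (C3) ensures that $\mathcal P$ contains queues with an interior optimum.

Lemma 6.1 shows that the minimizer $\theta^0$ of $\overline J$ over $D$ is unique. The excess cost is $\Delta(\theta)=\overline J(\theta)-\overline J(\theta^0)$.

Call $P$ *regular* if $v_1$ has a $C^\infty$ density, $\overline J$ is $C^3$ on $D$, $\theta^0\in(a,b)$, and $\overline J''(\theta^0)>0$. Write $\mathcal P_{\rm reg}$ for the regular members of $\mathcal P$. With the optimal step sizes of [19], they satisfy all the conditions of that paper, so (1.1) holds for each of them.

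A *procedure with budget $N$* is any $D$-valued, possibly randomized, function $\widehat\theta_N$ of $(s_i,v_i)_{i\le N}$. This includes every single-run algorithm, however it varies the parameter. For $\mathcal Q\subset\mathcal P$, define

$$\mathcal R_N(\mathcal Q)=\inf_{\widehat\theta_N}\sup_{P\in\mathcal Q}\mathrm E\,\Delta(\widehat\theta_N),\qquad \mathcal E_N(\mathcal Q)=\inf_{\widehat\theta_N}\sup_{P\in\mathcal Q}\mathrm E\,|\widehat\theta_N-\theta^0|.$$

With $\Phi$ the standard normal distribution function, put

$$\Lambda=\log(1+1/c),\qquad \tau_c=(1+c)\sqrt c,\qquad \gamma=\max_{y\ge0}y\,\Phi(-y)\approx0.170.$$

The letters $K$ and $\kappa$ denote positive constants that depend only on $a,b,A,B,\varepsilon,c$. They may change from line to line, and they never depend on $L$.

**Theorem 2.1** *Assume (C3), and let $\mathcal Q$ be $\mathcal P$ or $\mathcal P_{\rm reg}$. Put $\kappa^*=2\gamma(B-a)\Lambda\tau_c$.*

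*(i) $\displaystyle\lim_{N\to\infty}(\log N)\,\mathcal E_N(\mathcal Q)=(B-a)\Lambda$.*

*(ii) $\displaystyle\kappa^*\le\liminf_{N\to\infty}\sqrt N(\log N)\,\mathcal R_N(\mathcal Q)\le\limsup_{N\to\infty}\sqrt N(\log N)\,\mathcal R_N(\mathcal Q)<\infty$.*

*(iii) There is $B_0=B_0(a,b,A,\varepsilon,c)$ such that, if $B\ge B_0$,*

$$\mathcal R_N(\mathcal Q)\sim\frac{2\gamma(B-a)(1+c)\sqrt c\,\log(1+1/c)}{\sqrt N\,\log N}.$$

The lower bounds use queues with $s_i=0$, for which $\theta$ is also a scale parameter. The next theorem shows that a bound on the density helps only at exponentially large budgets, and that hard queues occur throughout the class.

**Theorem 2.2** *Assume (C3).*

*(i) Let $\mathcal Q_{\beta_0}$ consist of the regular queues whose interarrival density is at most $\beta_0$. There are $\kappa$ and $N_0$, independent of $\beta_0$, such that*

$$\mathcal R_N(\mathcal Q_{\beta_0})\ge\frac{\kappa}{\sqrt N\log N}\qquad\text{for } N_0\le N\le e^{\kappa\beta_0}.$$

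*(ii) Let $P\in\mathcal P$ have $\theta^0\in(a,b)$, strict inequality in (C2), and $v_1$ supported in a compact subset of $(0,B)$. For $d>0$, let $\mathcal Q$ consist of the members of $\mathcal P$ whose inputs can be coupled with those of $P$ so that each changes by at most $3d$. Then $\sqrt N(\log N)\,\mathcal R_N(\mathcal Q)$ has a positive lower limit and a finite upper limit.*

The number $\beta_0$ is the constant in condition (A6) of [19]. By part (i), any guarantee $M/N$ that holds for all $N$, uniformly over $\mathcal Q_{\beta_0}$, must have $M$ exponentially large in $\beta_0$.

## 3 The PARMSR Algorithm Updated After Every $L$ Customers

Let $H_i$ be the number of customers who precede customer $i$ in its BP. An arrival at the instant of a departure is taken to continue the BP. The IPA derivative of the system time is $H_i+1$.

Customers $kL+1,\dots,(k+1)L$ form batch $k$ and are served with parameter $\theta_k$. From a deterministic $\theta_0\in D$, the algorithm is

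$$\theta_{k+1}=\Pi_D(\theta_k-a_kf_{k+1}),\qquad f_{k+1}=\frac1L\sum_{i=kL+1}^{(k+1)L}(H_i-c), \tag{3.1}$$

where $\Pi_D$ is the projection onto $D$. Write $\vartheta_i$ for the parameter used for customer $i$. We assess a run by

$$\mathcal A_N(\mathcal Q)=\sup_{P\in\mathcal Q}\frac1N\sum_{i=1}^N\mathrm E\,\Delta(\vartheta_i).$$

Since $\Delta$ is convex, $\mathcal A_N(\mathcal Q)$ bounds the excess cost of the averaged iterate. In particular $\mathcal A_N(\mathcal Q)\ge\mathcal R_N(\mathcal Q)$.

**Theorem 3.1** *Assume (C3), let $\mathcal Q$ be $\mathcal P$ or $\mathcal P_{\rm reg}$, and let $N=nL$.*

*(i) With the step sizes*

$$a_k=\frac1{\sqrt{k+2}\,\log(k+2)}, \tag{3.2}$$

*one has $\mathcal A_N(\mathcal Q)\le K/(\sqrt n\log n)$ for all $L\ge1$ and $n\ge2$.*

*(ii) For each $L$ there is $n_0(L)$ such that $\mathcal A_N(\mathcal Q)\ge\kappa/(\sqrt n\log n)$ for all $n\ge n_0(L)$. This holds for every $\theta_0$ and all deterministic step sizes $a_0\ge a_1\ge\dots\ge0$, even if they depend on $n$ and $L$.*

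Thus, for each $L$ and all large $N=nL$,

$$\frac{\kappa\sqrt L}{\sqrt N\log N}\le\inf_{\{a_k\}}\mathcal A_N(\mathcal Q)\le\frac{K\sqrt L}{\sqrt N\log N},$$

where the infimum is over the sequences in (ii). A longer batch reduces the noise in $f_{k+1}$, but it does not reduce the overshoot of a step taken near a kink.

The step sizes (3.2) decrease more slowly than condition (A1) of [19] allows. Those that it allows are far from minimax.

**Corollary 3.1** *In the setting of Theorem 3.1, fix $L$ and a nonincreasing sequence with $0\le a_k\le\overline a(k+1)^{-\nu}$, where $1/2<\nu\le1$. There is $\kappa'>0$ such that, for all large $n$,*

$$\sup_{P\in\mathcal Q}\mathrm E\,\Delta(\theta_n)\ge\begin{cases}\kappa'\,n^{\nu-1}(\log n)^{-2},&\nu<1,\\ \kappa'\,(\log n)^{-1}(\log\log n)^{-2},&\nu=1.\end{cases}$$

## 4 Comparison with Updates After Every Busy Period

Now let $\theta_k$ be used throughout the $(k+1)$-th BP, which contains $\eta_{k+1}$ customers. In (3.1), replace $f_{k+1}$ by the sum of $H_i-c$ over that BP.

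**Theorem 4.1** *With the step sizes (3.2), this algorithm satisfies $\mathcal A_N(\mathcal P)\le K/(\sqrt N\log N)$ for all $N\ge2$.*

*Proof.* By (6.1), $\mathrm P(\eta_{k+1}>j\mid\theta_k)\le e^{-\lambda j}$, so $\mathrm E f_{k+1}^2\le K$. The regenerative ratio formula and (6.3) give

$$\mathrm E[f_{k+1}\mid\theta_k]=\mathrm E[\eta_{k+1}\mid\theta_k]\,(g(\theta_k)-c),$$

where $g-c$ is the right derivative of $\overline J$. By convexity, $\mathrm E[(\theta_k-\theta^0)f_{k+1}]\ge\mathrm E\Delta(\theta_k)$, so Lemma 6.5 applies. The first $N$ customers lie in the first $N$ BPs. Hence

$$\sum_{i\le N}\mathrm E\Delta(\vartheta_i)\le K\sum_{k<N}\mathrm E\Delta(\theta_k)\le K\sqrt N/\log N.\qquad\square$$

Updating after every customer and updating after every BP therefore both attain the minimax order. Updating after every $L$ customers loses a factor of order $\sqrt L$ against either.

## 5 Conclusion

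For a linear cost and bounded inputs, neither the rate in (1.1) nor its independence of $L$ holds uniformly over the input distributions. The best uniform rate for the excess cost is $1/(\sqrt N\log N)$, and PARMSR attains this order with frequent updates and the step sizes (3.2).

We have identified the constant in $\mathcal R_N$ only for $B\ge B_0$. Our upper bounds for PARMSR concern the average over the run, and not the last iterate. Adding a strongly convex function of $\theta$ to the cost removes the flat stretches, and our lower bounds do not cover that case.

## 6 Appendix

Put $Y_i=v_i-s_i$, extended to an i.i.d. sequence indexed by all integers. Let $Z_n=Y_1+\dots+Y_n$, and

$$p_n(\theta)=\mathrm P(Z_n\le n\theta),\qquad g(\theta)=\sum_{n\ge1}p_n(\theta).$$

Hoeffding's lemma [9] gives $\mathrm Ee^{u(b-Y_1)}\le e^{-\lambda}$ for $u=4\varepsilon/(A+B)^2$ and $\lambda=2\varepsilon^2/(A+B)^2$. Hence, for $\theta\in D$,

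$$p_n(\theta)\le e^{-\lambda n},\qquad \mathrm P(Z_n\le n\theta\mid Y_1)\le Ke^{-\lambda n}. \tag{6.1}$$

The stationary waiting time is

$$W_i^*(\theta)=\max_{l\ge0}\sum_{j=i-l}^{i-1}(\theta-Y_j). \tag{6.2}$$

Let $H_i^*(\theta)$ be the largest maximizing lag $l$. It is the right derivative of $W_i^*$. Spitzer's identity [17] states that $w(\theta)=\sum_nn^{-1}\mathrm E(n\theta-Z_n)^+$. Taking right derivatives,

$$\mathrm EH_i^*(\theta)=g(\theta),\qquad \Delta(\theta)=\int_{\theta^0}^{\theta}(g(z)-c)\,dz. \tag{6.3}$$

The function $g$ is nondecreasing and right-continuous. Put $\theta(y)=\inf\{\theta\in D:g(\theta)\ge y\}$, with $\inf\emptyset=b$. Then $\theta(c)$ is a minimizer. Define also

$$\psi_\theta(Y_1)=\sum_{n\ge1}n\,\mathrm P(Z_n\le n\theta\mid Y_1),\qquad \tau(\theta)^2=\operatorname{Var}\psi_\theta(Y_1).$$

By (6.1), $\psi_\theta\le K$.

We use Hoeffding's decomposition [8] in the following form. For a bounded symmetric kernel $\phi(Y_1,\dots,Y_n)$, there are $d_j\ge0$ with $\operatorname{Var}\phi=\sum_{j=1}^n\binom njd_j$ and $d_1=\operatorname{Var}\mathrm E[\phi\mid Y_1]$. The associated U-statistic in $N$ observations is its mean plus orthogonal terms of variances $\binom nj^2\binom Nj^{-1}d_j$. The first of these terms is $(n/N)\sum_{i\le N}(\phi_1(Y_i)-\mathrm E\phi)$, where $\phi_1(Y_1)=\mathrm E[\phi\mid Y_1]$. Taking $\phi=I\{Z_n\le n\theta\}$ gives $nd_1\le p_n(\theta)$, so

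$$\tau(\theta)\le\sum_{n\ge1}\sqrt{np_n(\theta)}. \tag{6.4}$$

The first lemma is the main step. It bounds the length of the interval $F_t=\{\theta\in D:|g(\theta)-c|\le t\}$.

**Lemma 6.1** *As $t\to0$, uniformly over $P\in\mathcal P$:*

*(i) $|F_t|\log(1/t)\le(B-a)\Lambda+o(1)$. In particular, $\theta^0$ is unique.*

*(ii) If $B\ge B_0(a,b,A,\varepsilon,c)$, then $|F_t|\log(1/t)\sup_{F_t}\tau\le(B-a)\Lambda\tau_c+o(1)$.*

*Proof.* Take any sequence of queues, of values $t\to0$, and of intervals $[r,r+\delta]\subset F_t$ with $\delta>0$. We suppress the sequence index. It suffices to prove the bounds along a subsequence of any such sequence.

Let $X_i=Y_i-r\in[-A-b,\,B-a]$ and $S_n=X_1+\dots+X_n$. This walk drifts to $+\infty$. Write $p_n=p_n(r)=\mathrm P(S_n\le0)$. Then

$$2t\ge g(r+\delta)-g(r)\ge\mathrm P(0<S_n\le n\delta\text{ for some }n). \tag{6.5}$$

Pass to a subsequence along which $p_n\to\pi_n$ for every $n$. By (6.1), $\sum\pi_n=c$. Since $\pi_n\le n\pi_1$, we have $\pi_1>0$.

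Let $I=\inf_nn^{-1}\log(1/\pi_n)$. Then $\pi_n\le e^{-In}$, so $c\le1/(e^I-1)$. Together with (6.1), this gives $\lambda\le I\le\Lambda$. For each fixed $n$ we have $p_m\ge p_n^{\lfloor m/n\rfloor}p_1^n$. Consequently, whenever $m\to\infty$ along the sequence,

$$\limsup m^{-1}\log(1/p_m)\le I. \tag{6.6}$$

**(i).** Take $m=\lceil(B-a)/\delta\rceil$. If $S_m\le0$, then at the first later time $n$ with $S_n>0$ we have $S_n\le B-a\le n\delta$. Thus $2t\ge p_m\ge p_1^m$. It follows that $m\to\infty$ and $\delta\to0$. Now (6.6) gives

$$\limsup\delta\log(1/t)\le(B-a)I\le(B-a)\Lambda.$$

**(ii).** For $\theta\in F_t$,

$$\|\psi_\theta-\psi_r\|_2\le\sum_nn\min(2t,e^{-\lambda n})^{1/2}\to0.$$

So we need only consider $\tau(r)$. There are two cases.

*Case 1: $\lim_{M\to\infty}\limsup\mathrm P(X_1<-M\delta)=0$.* Fix an integer $M$ so large that eventually $\mathrm P(-M\delta\le X_1\le0)\ge\pi_1/2$. Suppose that the first $M$ steps lie in $[-M\delta,0]$ and the next $M^2$ lie in $(\delta,M\delta]$. Then the walk first becomes positive at a time $n>M$, at a height at most $M\delta$. By (6.5),

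$$(\pi_1/2)^M\,\mathrm P(\delta<X_1\le M\delta)^{M^2}\le2t.$$

Also $\mathrm P(0<X_1\le\delta)\le2t$. Hence $\mathrm P(0<X_1\le M\delta)\to0$ for every $M$.

For fixed $n$,

$$\mathrm P\Big(S_n\le0,\ \max_{i\le n}X_i>0\Big)\le n\,\mathrm P(X_1<-M\delta)+n\,\mathrm P(0<X_1\le nM\delta).$$

Letting $M\to\infty$ after the limit along the sequence shows that the left side tends to zero. Therefore $\pi_n=\pi_1^n$, and so $\pi_1=c/(1+c)$. By dominated convergence, $\psi_r$ differs by $o(1)$ in $L^2$ from

$$I\{X_1\le0\}\sum_nn\pi_1^{n-1}=(1+c)^2I\{X_1\le0\}.$$

Thus $\tau(r)\to\tau_c$, and (i) gives the claim.

*Case 2: otherwise.* Along a further subsequence, there are a fixed $u>0$ and numbers $M\to\infty$ with $\mathrm P(X_1<-M\delta)\ge u$. Take $m=\lceil(A+b)/\delta\rceil$ and $j=\lceil B/(M\delta)\rceil$.

If $S_m\le0$, the walk enters $(0,B]$ at a later stopping time. With conditional probability at least $u^j$, its next $j$ steps are all below $-M\delta$ and bring it back to $(-\infty,0]$. Just before it returns there, it lies in $(0,A+b]$, at a time greater than $m$. Hence (6.5) gives $2t\ge p_mu^j$. Since $\delta j\to0$, (6.6) yields

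$$\limsup\delta\log(1/t)\le(A+b)I.$$

By (6.4) and Hölder's inequality, with an absolute constant $K_0$,

$$\limsup\tau(r)\le\sum_n\pi_n^{2/5}\,n^{1/2}\pi_n^{1/10}\le c^{2/5}\Big(\sum_nn^{5/6}e^{-In/6}\Big)^{3/5}\le K_0c^{2/5}I^{-11/10}.$$

The product of the two bounds is at most $K_0(A+b)c^{2/5}\lambda^{-1/10}$. This is $O(B^{1/5})$ as $B\to\infty$ with the other constants fixed. It is therefore below $(B-a)\Lambda\tau_c$ once $B\ge B_0$. $\square$

For $n\le N$, let $U_n(\theta)$ be the fraction of the $n$-element subsets of the sample $Y_1,\dots,Y_N$ whose average is at most $\theta$. Define

$$\widehat g(\theta)=\sum_{n=1}^NU_n(\theta),\qquad \widehat\theta(y)=\inf\{\theta\in D:\widehat g(\theta)\ge y\},$$

again with $\inf\emptyset=b$. The function $\widehat g$ is nondecreasing and right-continuous.

**Lemma 6.2** *Uniformly in $P\in\mathcal P$ and $\theta\in D$, one has $\mathrm E(\widehat g(\theta)-g(\theta))^2\le K/N$ and*

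$$\sqrt N\,|g(\theta)-c|\;\mathrm P\{(\widehat g(\theta)-c)(g(\theta)-c)\le0\}\le\gamma\,\tau(\theta)+o(1). \tag{6.7}$$

*Proof.* Since $\binom nj/\binom Nj\le(n/N)^j$, the terms of order $j\ge2$ in the decomposition of $U_n$ have total variance at most $(n/N)^2p_n(\theta)$. Summing over $n$ and using (6.1),

$$\Big\|\widehat g(\theta)-g(\theta)-\frac1N\sum_{i=1}^N(\psi_\theta(Y_i)-\mathrm E\psi_\theta)\Big\|_2\le K/N.$$

This proves the first claim.

For the second, take any sequence of queues and parameters along which $\sqrt N|g-c|\to y\in[0,\infty]$ and $\tau(\theta)\to\tau$. If $y=0$, the left side of (6.7) tends to zero. If $y=\infty$, it does so by Chebyshev's inequality. Otherwise the central limit theorem for bounded triangular arrays gives the limit $y\Phi(-y/\tau)\le\gamma\tau$, read as zero if $\tau=0$. $\square$

We next construct the hard queues. Fix $r\in(a,b)$, and put $q_0=c/(1+c)$. Let $\zeta_i$ be i.i.d. with a fixed $C^\infty$ density that is positive exactly on $(0,1)$. Under $P_{q,h}$, let $s_i=0$ and

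$$v_i=\begin{cases}r-h\zeta_i&\text{with probability }q,\\ B-h\zeta_i&\text{with probability }1-q.\end{cases}$$

**Lemma 6.3** *For $q$ near $q_0$ and small $h\ge0$, the queue $P_{q,h}$ belongs to $\mathcal P$, and it is regular if $h>0$. As $q\to q_0$ and $h+\delta\to0$, uniformly for $\theta\in[r,r+\delta]$,*

$$0\le g(\theta)-\frac q{1-q}\le\exp\Big\{-(\Lambda+o(1))\frac{B-r}{h+\delta}\Big\}. \tag{6.8}$$

*Proof.* Membership in $\mathcal P$ follows from (C3).

Let $M_n$ count the long interarrival times among the first $n$, and put $x=(h+\delta)/(B-r)$. The event $\{Z_n\le n\theta\}$ contains $\{M_n=0\}$ and is contained in $\{M_n\le nx\}$. The difference in (6.8) thus lies between $0$ and $\sum_{n\ge1/x}\mathrm P(M_n\le nx)$. By Chernoff's bound, the $n$th term is at most $e^{-n\mathcal I}$, where

$$\mathcal I=x\log\frac x{1-q}+(1-x)\log\frac{1-x}q\to\Lambda.$$

This proves (6.8).

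Now let $h>0$, and let $\varphi_n$ be the density of $Z_n$. For every $j$,

$$|\varphi_n^{(j)}(z)|\le\|\varphi_1^{(j)}\|_\infty\,\mathrm P(Z_{n-1}\le z),$$

which is exponentially small in $n$ for $z\le nb$. Hence $g$ is smooth on $D$, with $g'(\theta)=\sum_nn\varphi_n(n\theta)$. If $nh>B-r$, then $\varphi_n>0$ on $(n(r-h),nB)$. So $g'>0$ on $(r-h,b]$, while $g=0$ on $[a,r-h]$.

Finally, for a fixed integer $n_1\ge(B-r)/(b-r)$,

$$g(b)\ge\frac q{1-q}+q^{n_1-1}(1-q)>c$$

when $q$ is near $q_0$. Thus $P_{q,h}$ is regular. $\square$

**Proof of Theorem 2.1:**

*Lower bounds.* Suppose that two queues $P_\pm$ satisfy $\pm(g_\pm-c)\ge t>0$ on an interval of length $\delta$ in $D$. Their optimizers are at least $\delta$ apart, and $\Delta_++\Delta_-\ge t\delta$ on $D$. Let $\omega_N=\int dP_+^N\wedge dP_-^N$, where $P_\pm^N$ is the law of the data. Integrating against this minimum shows that every procedure has

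$$\max_\pm\mathrm E_\pm\Delta_\pm(\widehat\theta_N)\ge\frac{t\delta\omega_N}2,\qquad \max_\pm\mathrm E_\pm|\widehat\theta_N-\theta^0_\pm|\ge\frac{\delta\omega_N}2. \tag{6.9}$$

Fix $y>0$ and $\rho\in(0,2)$. Take $P_\pm=P_{q_\pm,h}$, with

$$\frac{q_\pm}{1-q_\pm}=c\pm\frac{y\tau_c}{\sqrt N},\qquad \delta=\frac{\rho(B-r)\Lambda}{\log N},\qquad 0<h=o(\delta).$$

The error in (6.8) is at most $N^{-1/\rho+o(1)}=o(N^{-1/2})$. So (6.9) applies with $t\sim y\tau_c/\sqrt N$.

We have $q_\pm=q_0\pm(y+o(1))\sqrt{q_0(1-q_0)/N}$. The likelihood ratio depends only on the binomial count $M_N$, so the normal approximation gives $\omega_N\to2\Phi(-y)$. Therefore

$$\liminf\sqrt N(\log N)\,\mathcal R_N(\mathcal P_{\rm reg})\ge\rho(B-r)\Lambda\tau_c\,y\Phi(-y),$$

$$\liminf(\log N)\,\mathcal E_N(\mathcal P_{\rm reg})\ge\rho(B-r)\Lambda\,\Phi(-y).$$

Let $\rho\uparrow2$ and $r\downarrow a$. Maximize over $y$ in the first bound, and let $y\downarrow0$ in the second.

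*Upper bounds for the cost.* Put $t=N^{-1/2}\log^2N$ and use the procedure $\widehat\theta(c)$. At every $\theta$ strictly between $\theta^0$ and $\widehat\theta(c)$, one has $(\widehat g-c)(g-c)\le0$. By (6.3),

$$\mathrm E\Delta(\widehat\theta(c))\le\int_D|g-c|\;\mathrm P\{(\widehat g-c)(g-c)\le0\}\,d\theta.$$

Outside $F_t$, Chebyshev's inequality bounds the integrand by $K/(Nt)$. On $F_t$ we use (6.7). This gives

$$\sqrt N(\log N)\,\mathrm E\Delta(\widehat\theta(c))\le\Big(\gamma\sup_{F_t}\tau+o(1)\Big)|F_t|\log N+\frac K{\log N}.$$

Since $\log N\sim2\log(1/t)$ and $\tau\le K$, Lemma 6.1 yields the upper bounds in (ii) and (iii).

*Upper bound for the parameter.* For every $y$,

$$\mathrm P\{\widehat\theta(y+t)<\theta(y)\}+\mathrm P\{\widehat\theta(y)>\theta(y+t)\}\le K/(Nt^2).$$

For the first term, apply Chebyshev's inequality at points increasing to $\theta(y)$. For the second, apply it at $\theta(y+t)$. Hence, with probability at least $1-K/\log^4N$,

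$$\theta(c-2t)\le\widehat\theta(c-t)\le\theta^0\le\widehat\theta(c+t)\le\theta(c+2t).$$

On this event the midpoint of $\widehat\theta(c-t)$ and $\widehat\theta(c+t)$ is within $|F_{2t}|/2$ of $\theta^0$. Lemma 6.1(i) completes the proof. $\square$

**Proof of Theorem 2.2:**

**(i).** Repeat the preceding lower bound with $r=(a+b)/2$, $y=1$, $\rho=1/2$ and $h=\delta$. The error in (6.8) is at most $N^{-1+o(1)}$. The interarrival density is at most $K\log N$, which is at most $\beta_0$ when $N\le e^{\beta_0/K}$.

**(ii).** The upper bound follows from Theorem 2.1. For the lower bound we may take $d$ small. Put $r=\theta^0$. Let $\xi_i$ be independent signs with $\mathrm P(\xi_i=-1)=q$, and set

$$s_i'=d\lfloor s_i/d\rfloor,\qquad v_i'=r+d\lfloor(v_i-r)/d\rfloor+2d\xi_i.$$

For every $q\in[0,1]$ this queue belongs to $\mathcal Q$. Denote its quantities by $Y_i'$, $Z_n'$ and $g_q$, and put $G(q)=g_q(r)$. Since $|Y_i'-Y_i-2d\xi_i|<d$ and $\theta^0$ is unique,

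$$G(0)\le g(r-d)<c<g(r+d)\le G(1).$$

The $n$th term of $G$ is a polynomial in $q$, with derivative

$$n\big[\mathrm P(Z_n'\le nr\mid\xi_1=-1)-\mathrm P(Z_n'\le nr\mid\xi_1=1)\big].$$

By (6.1), this is at most $Kne^{-\lambda n}$. It is the expectation of a nonnegative function of $\xi_2,\dots,\xi_n$, so on $(0,1)$ it is either identically zero or strictly positive. Thus $G$ is $C^1$, $G'>0$ on $(0,1)$, and $G(q_1)=c$ for some $q_1\in(0,1)$.

Since $Z_n'-nr\in d\mathbb Z$, for $\theta\in[r,r+\delta]$ we have

$$0\le g_q(\theta)-G(q)\le\sum_{n\ge d/\delta}e^{-\lambda n}.$$

This is $O(1/N)$ for $\delta=\lambda d/\log N$. Apply (6.9) with $q_\pm=q_1\pm N^{-1/2}$. Then $t$ has order $N^{-1/2}$. Also $\omega_N$ is bounded away from zero, because the data depend on $q$ only through the signs. $\square$

We turn to the algorithm (3.1). By Lindley's recursion, customer $i$ waits

$$W_i=\max_{0\le l<i}\sum_{j=i-l}^{i-1}(\vartheta_j-Y_j),$$

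and $H_i$ is the largest maximizer. Put $\vartheta_j=\theta_0$ for $j\le0$. Each $\vartheta_j$ is determined by the inputs with indices less than $j$.

Let $R_i$ be the largest $l\ge0$ with $\sum_{j=i-l}^{i-1}(b-Y_j)\ge0$. By (6.1), $\mathrm P(R_i\ge l)\le Ke^{-\lambda l}$. All maximizing lags are at most $R_i$, whatever parameters in $D$ are used. In particular, $\|f_{k+1}\|_2\le K$.

Adding a nondecreasing function of $l$ cannot decrease the largest maximizer. Hence, if $R_i<i$ and $\theta'\le\vartheta_j\le\theta''$ for $i-R_i\le j<i$, where $\theta',\theta''\in D$, then

$$H_i^*(\theta')\le H_i\le H_i^*(\theta''). \tag{6.10}$$

The next lemma uses the martingale projection argument of McLeish [12].

**Lemma 6.4** *For $\theta\in D$ and any finite deterministic sequence of weights $b_i$,*

$$\Big\|\max_m\Big|\sum_{i\le m}b_i(H_i^*(\theta)-g(\theta))\Big|\Big\|_2\le K\Big(\sum_ib_i^2\Big)^{1/2}.$$

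*Proof.* Let $\mathcal F_j$ be generated by the $Y_i$ with $i\le j$. Write $H_i^*-g=\sum_{l\ge1}D_{i,l}$, where

$$D_{i,l}=\mathrm E[H_i^*\mid\mathcal F_{i-l}]-\mathrm E[H_i^*\mid\mathcal F_{i-l-1}].$$

The largest maximizer in (6.2) over lags less than $l$ is independent of $\mathcal F_{i-l}$. It differs from $H_i^*$ by at most $R_iI\{R_i\ge l\}$. So $\|D_{i,l}\|_2\le\|R_iI\{R_i\ge l\}\|_2$, which is summable in $l$. For each $l$, the $D_{i,l}$ are martingale differences in $i$. Apply Doob's inequality and sum over $l$. $\square$

The following lemma combines the usual distance recursion (see, e.g., [13]) with Lemma 6.1.

**Lemma 6.5** *Let $\theta_{k+1}=\Pi_D(\theta_k-a_kf_{k+1})$ with the step sizes (3.2). Suppose that $\mathrm Ef_{k+1}^2\le K$ and*

$$\mathrm E[(\theta_k-\theta^0)f_{k+1}]\ge\mathrm E\Delta(\theta_k)-Ka_k. \tag{6.11}$$

*Then $\sum_{k<n}\mathrm E\Delta(\theta_k)\le K\sqrt n/\log n$ for all $n\ge2$.*

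*Proof.* With $e_k=\mathrm E(\theta_k-\theta^0)^2$, we have

$$2a_k\,\mathrm E\Delta(\theta_k)\le e_k-e_{k+1}+Ka_k^2. \tag{6.12}$$

For large $n$, Lemma 6.1(i) with $t=n^{-1/4}$ gives $\Delta(\theta)\ge n^{-1/4}(|\theta-\theta^0|-K/\log n)$. Since $D$ is bounded,

$$(\theta-\theta^0)^2\le K/\log^2n+Kn^{1/4}\Delta(\theta).$$

Summing (6.12) over $n\le k<2n$ shows that some $k'$ in this range has $\mathrm E\Delta(\theta_{k'})\le Kn^{-1/2}\log n$. Hence $e_{k'}\le K/\log^2n$. Summing (6.12) again, from $k'$ to $4n-1$, gives

$$\sum_{k=2n}^{4n-1}\mathrm E\Delta(\theta_k)\le\frac K{a_{4n}\log^2n}\le\frac{K\sqrt n}{\log n}.$$

Add these bounds over dyadic blocks, and use $\Delta\le K$ for the initial terms. $\square$

**Proof of Theorem 3.1(i):**

It suffices to verify (6.11). Fix a customer $i$ in batch $k$. At most $l$ updates separate customers $i-l$ and $i$, so

$$\|\vartheta_i-\vartheta_{i-l}\|_2\le Kl\,a_{(k-l)^+}\le Kl^2a_k. \tag{6.13}$$

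By the Schwarz inequality, $E_i=\sum_{l=1}^{R_i}|\vartheta_i-\vartheta_{i-l}|$ has mean at most $Ka_k$.

On $\{R_i<i\}$ we have $W_i\ge W_i^*(\theta_k)-E_i$. Evaluating the sum in (6.2) at the lag $H_i$ also gives

$$W_i^*(\theta^0)\ge W_i-(\theta_k-\theta^0)H_i-E_i.$$

On the complementary event, $H_i$ and the stationary waiting times are at most $KR_i$. Thus, in all cases,

$$(\theta_k-\theta^0)H_i\ge W_i^*(\theta_k)-W_i^*(\theta^0)-2E_i-KR_iI\{R_i\ge i\}. \tag{6.14}$$

The last term has mean at most $Ka_k$, because $i>k$.

It remains to handle the dependence between $\theta_k=\vartheta_i$ and $W_i^*$. Write $W_i^*(\theta)=\sum_{l\ge1}V_l(\theta)$, where $V_l$ is the increase of the maximum in (6.2) when the largest allowed lag goes from $l-1$ to $l$. The function $V_l$ is $2l$-Lipschitz, vanishes unless $R_i\ge l$, and is independent of $\vartheta_{i-l}$. With $\overline V_l(\theta)=\mathrm EV_l(\theta)$, we have $\mathrm EV_l(\vartheta_{i-l})=\mathrm E\overline V_l(\vartheta_{i-l})$. Hence

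$$|\mathrm EV_l(\vartheta_i)-\mathrm E\overline V_l(\vartheta_i)|\le4l\,\mathrm P(R_i\ge l)^{1/2}\,\|\vartheta_i-\vartheta_{i-l}\|_2.$$

Summing over $l$ and using (6.13), we get $|\mathrm EW_i^*(\theta_k)-\mathrm Ew(\theta_k)|\le Ka_k$. Take expectations in (6.14), subtract $c\,\mathrm E(\theta_k-\theta^0)$, and average over the batch. This is (6.11). $\square$

For the lower bounds, fix $r=(a+b)/2$. The next two lemmas show that large steps fail on one queue and small steps fail on another.

**Lemma 6.6** *For a fixed $q>q_0$ close to $q_0$, under $P_{q,0}$, for all $L$ and $k$,*

$$\min(a_k,1)\le K\,\mathrm E[\Delta(\theta_k)+\Delta(\theta_{k+1})].$$

*Proof.* Here $g=0$ on $[a,r)$ and $g\ge q/(1-q)>c$ on $[r,b]$. Thus $\theta^0=r$. For some $u\in(0,c]$ we have $|g-c|\ge u$ on $D$, and so $\Delta(\theta)\ge u|\theta-r|$.

We claim that $\mathrm P(|f_{k+1}|\ge u/2)\ge\kappa$. For $i$ in batch $k$, let $\widetilde H_i(\theta)$ be the largest maximizer in (6.2) over lags less than $i-kL$. These functions are jointly independent of $\theta_k$. Both $|H_i-\widetilde H_i(\theta_k)|$ and $|H_i^*(\theta)-\widetilde H_i(\theta)|$ are at most $R_iI\{R_i\ge i-kL\}$. Lemma 6.4 therefore gives

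$$\mathrm E|f_{k+1}-(g(\theta_k)-c)|\le K/\sqrt L.$$

This proves the claim for $L$ above some constant $L_0$.

For $L\le L_0$, consider the event that $R_{kL+1}=0$ and $Y_i=B$ throughout the batch. On it, $f_{k+1}=-c$. Its probability is at least $\mathrm P(R_1=0)(1-q)^{L_0}$. This is positive, because a random walk with positive drift stays strictly positive with positive probability.

When $|f_{k+1}|\ge u/2$, either $\theta_{k+1}\in\{a,b\}$ or $|\theta_{k+1}-\theta_k|\ge ua_k/2$. In both cases $|\theta_k-r|+|\theta_{k+1}-r|\ge\kappa\min(a_k,1)$. $\square$

**Lemma 6.7** *There are $\kappa_0,\kappa_1>0$, independent of $L$, and a number $m_0(L)$, with the following property. Let $m\ge m_0(L)$ and $n\ge k_0=\lceil m/L\rceil$. Suppose that the step sizes are nonincreasing and*

$$\sum_{k<n}\min(a_k,1)\le\Sigma:=\kappa_0\sqrt m/\log m.$$

*Then, under some $P_{q,0}$ with $|q-q_0|\le K/\sqrt m$,*

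$$\mathrm E\Delta(\theta_k)\ge\frac{\kappa_1}{\sqrt m\log m}\qquad\text{for all }k_0\le k\le n.$$

*Proof.* Put $\delta=(B-r)\Lambda/\log m$. Take $P_\pm=P_{q_\pm,0}$ with $q_\pm/(1-q_\pm)=c\pm m^{-1/2}$. By (6.8), for large $m$,

$$\tfrac12m^{-1/2}\le\pm(g_\pm-c)\le2m^{-1/2}\quad\text{on }[r,r+\delta].$$

The iterate $\theta_{k_0}$ depends on at most $2m$ customers. As in the proof of Theorem 2.1, there is $\omega>0$, independent of $L$, such that

$$\mathrm P_+(\theta_{k_0}\ge r+\delta/2)+\mathrm P_-(\theta_{k_0}<r+\delta/2)\ge\omega. \tag{6.15}$$

We show that, under either law, the later iterates are unlikely to travel far within this interval.

Take $\kappa_0\le1$. Monotonicity gives $\min(a_k,1)\le\Sigma/(k+1)$ for $k<n$. For large $m$ and $k_0/2\le k<n$, the right side is less than 1, so $a_k\le\Sigma/(k+1)$. Consequently

$$\sum_{k=k_0}^{n-1}a_k\le\Sigma,\qquad \sum_{k=k_0}^{n-1}a_k^2\le\Sigma^2/k_0.$$

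Let $\mathcal G$ be the event that $R_i\le\log^2i$ for all $i\ge m/2$. Its probability is at least $1-\omega/8$ for large $m$.

Let $k_0\le k<n$, and let $i$ be in batch $k$. On $\mathcal G$, consider the updates between customers $i-R_i$ and $i$, together with the $k$th update. Before projection, their total size is at most

$$\frac{K\Sigma\log^4((k+1)L)}k\le\frac{KL\log^4m}{\sqrt m}\le\frac\delta8$$

for $m\ge m_0(L)$. So if $\theta_k\in[r+\delta/4,\,r+3\delta/4]$, the projection is inactive at step $k$, and (6.10) holds throughout the batch with $\theta'=r$ and $\theta''=r+\delta$.

Define

$$\Xi=\max_{\theta\in\{r,\,r+\delta\}}\ \max_{k_0\le k_1<k_2\le n}\Big|\sum_{k=k_1}^{k_2-1}\frac{a_k}L\sum_{i=kL+1}^{(k+1)L}(H_i^*(\theta)-g(\theta))\Big|.$$

Lemma 6.4 gives $\|\Xi\|_2\le K\Sigma/\sqrt{k_0L}\le K\kappa_0/\log m$. On $\mathcal G$, if $\theta_k\in[r+\delta/4,\,r+3\delta/4]$ for all $k_1\le k<k_2$, then

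$$|\theta_{k_2}-\theta_{k_1}|\le2\Sigma/\sqrt m+\Xi. \tag{6.16}$$

Choose $\kappa_0$, independently of $L$, so that the right side is less than $\delta/4$ with probability at least $1-\omega/8$.

One term in (6.15) is at least $\omega/2$. Suppose it is the first; the other case is symmetric. With $\mathrm P_+$-probability at least $\omega/4$, we then have $\theta_{k_0}\ge r+\delta/2$, the event $\mathcal G$ holds, and the right side of (6.16) is less than $\delta/4$.

On this event the iterates stay at or above $r+\delta/4$ up to time $n$. Otherwise, let $k_2$ be the first time after $k_0$ that they fall below it. Let $k_1<k_2$ be the last time that $\theta_{k_1}\ge r+\delta/2$. Then $\theta_{k_1}\le r+5\delta/8$, so (6.16) applies and gives a contradiction.

Since $\Delta_+(\theta)\ge\delta/(8\sqrt m)$ for $\theta\ge r+\delta/4$, the lemma follows. $\square$

**Proof of Theorem 3.1(ii) and Corollary 3.1:**

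We first observe that a supremum over $\mathcal P_{\rm reg}$ dominates the value at each $P_{q,0}$ used above. Fix the horizon and the step sizes. Under $P_{q,0}$ there are only finitely many input paths. Passing to $P_{q,h}$ adds $h\sum_{j=i-l}^{i-1}\zeta_j$ to the sum at lag $l$. This is a small nondecreasing function of $l$, so for small enough $h$ it changes no largest maximizer. By induction, it changes no iterate. Moreover, $w$ changes by at most $Kh$ on $D$. Letting $h\downarrow0$ and using Lemma 6.3 proves the observation.

Now suppose that

$$\sup_{P\in\mathcal Q}\sum_{k<n}\mathrm E\Delta(\theta_k)\le\kappa\sqrt n/\log n.$$

Lemma 6.6 gives $\sum_{k<n-1}\min(a_k,1)\le2K\kappa\sqrt n/\log n$. If $\kappa$ is small and $n$ is large, Lemma 6.7 applies with $m=\lfloor n/2\rfloor$ and with $n-1$ in place of $n$. It gives a queue for which

$$\sum_{k<n}\mathrm E\Delta(\theta_k)\ge\frac{(n-m)\kappa_1}{\sqrt m\log m}\ge\frac{\kappa_1\sqrt n}{2\log n}.$$

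This is a contradiction if $\kappa<\kappa_1/2$, which proves Theorem 3.1(ii).

For the corollary, $\sum_{k<n}a_k$ is $O(n^{1-\nu})$ if $\nu<1$, and $O(\log n)$ if $\nu=1$. Apply Lemma 6.7 with

$$m=\lceil(Mn^{1-\nu}\log n)^2\rceil\qquad\text{or}\qquad m=\lceil(M\log n\,\log\log n)^2\rceil,$$

respectively, where $M$ is a large constant. In both cases $m\to\infty$ and $m=o(n)$, and the stated bounds follow. $\square$

## References

[1] O. Besbes and O. Mouchtaki, "How big should your data really be? Data-driven newsvendor: learning one sample at a time," *Management Sci.*, vol. 69, 2023.

[2] E. Che, J. Dong, and X. T. Tong, "Stochastic gradient descent with adaptive data," arXiv:2410.01195.

[3] B. Chen, J. Jiang, J. Zhang, and Z. Zhou, "Learning to order for inventory systems with lost sales and uncertain supplies," arXiv:2207.04550.

[4] E. K. P. Chong and P. J. Ramadge, "Optimization of queues using an infinitesimal perturbation analysis-based stochastic algorithm with general update times," *SIAM J. Control Optim.*, vol. 31, 1993.

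[5] L. Fan and P. W. Glynn, "Statistical inference for Markov chains with known structure," arXiv:2612.43484.

[6] M. C. Fu, "Convergence of a stochastic approximation algorithm for the GI/G/1 queue using infinitesimal perturbation analysis," *J. Optim. Theory Appl.*, vol. 65, 1990.

[7] K. Hirano and J. R. Porter, "Asymptotics for statistical treatment rules," *Econometrica*, vol. 77, 2009.

[8] W. Hoeffding, "A class of statistics with asymptotically normal distribution," *Ann. Math. Statist.*, vol. 19, 1948.

[9] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[10] P. L'Ecuyer and P. W. Glynn, "Stochastic optimization by simulation: convergence proofs for the GI/G/1 queue in steady-state," *Management Sci.*, vol. 40, 1994.

[11] E. Lim, "On the convergence rate for stochastic approximation in the nonsmooth setting," *Math. Oper. Res.*, vol. 36, 2011.

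[12] D. L. McLeish, "A maximal inequality and dependent strong laws," *Ann. Probab.*, vol. 3, 1975.

[13] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, "Robust stochastic approximation approach to stochastic programming," *SIAM J. Optim.*, vol. 19, 2009.

[14] S. M. Pitts, "Nonparametric estimation of the stationary waiting time distribution function for the GI/G/1 queue," *Ann. Statist.*, vol. 22, 1994.

[15] A. Schick and W. Wefelmeyer, "Estimating invariant laws of linear processes by U-statistics," *Ann. Statist.*, vol. 32, 2004.

[16] A. Shapiro and Y. Wardi, "Nondifferentiability of the steady-state function in discrete event dynamic systems," *IEEE Trans. Automat. Contr.*, vol. 39, 1994.

[17] F. Spitzer, "A combinatorial lemma and its application to probability theory," *Trans. Amer. Math. Soc.*, vol. 82, 1956.

[18] R. Suri and Y. T. Leung, "Single run optimization of discrete event simulations — an empirical study using the M/M/1 queue," *IIE Transactions*, vol. 21, 1989.

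[19] Q. Y. Tang, P. L'Ecuyer, and H. F. Chen, "Central limit theorems for stochastic optimization algorithms using infinitesimal perturbation analysis," manuscript of July 8, 1998; published in *Discrete Event Dynamic Systems*, vol. 10, 2000.
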